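# Multiplier windup and the worst-case rate of the primal last iterate in a dual fast gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal last iterate of the dual fast gradient method analyzed by Necoara, Patrascu and Nedić, that is, Nesterov's 2005 scheme applied to a Lagrangian dual from the zero multiplier. The method has no uniform linear rate, even when the dual is strongly concave with condition number $\kappa$ arbitrarily close to one. For fixed $\kappa>1$, the worst-case primal error after $N$ iterations is $N^{-2}\,2^{(1/4+o(1))(\log_2\log_2N)^2}$, both for the last iterate and for the best of the first $N$. This is asymptotically larger than the error of the primal average. With at most $p\ge2$ constraints, the worst case for the best iterate is $2^{\Theta(p)}N^{-2}$ for large $N$. Without a bound on $\kappa$ it is $\Theta(N^{-3/2})$. The upper bounds assume exact inner solutions. The lower bounds hold on box-constrained quadratic programs that depend on $N$.

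## 1 Introduction

Dual first order methods are popular in embedded model predictive control because they replace a difficult projection by a projection on the nonnegative orthant. They return either an average of the inner solutions or the last one. For the dual fast gradient method **IDFGM**, Necoara, Patrascu and Nedić [1] certify an error $\mathcal O(N^{-2})$ in the average and $\mathcal O(N^{-1})$ in the last iterate. They also report that the last iterate is usually the faster one in practice. This raises the question of how much its certificate can be improved, especially on well-conditioned problems.

Following Nesterov [4], Kim and Fessler [3] obtained the rate $\mathcal O(N^{-3/2})$ for the best primal iterate of a modified dual FISTA. For the unconstrained fast gradient method, the orders $N^{-1}$ and $N^{-3/2}$ of the last and best gradient norms were observed numerically in [5]. Du [6] determined the exact best-gradient rate with an example in dimension $N-4$, and [7] gives last-iterate lower bounds from one-dimensional examples. Under strong convexity, Nesterov's 1983 method and FISTA converge linearly without knowing the modulus [8, 9].

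However, none of these results covers **IDFGM**. This method follows [2] and projects a *sum of all past gradients*. The sum can become very negative in a coordinate whose optimal multiplier is small and positive, and it then takes long to recover. In control this effect is called windup. Such memory effects are known to slow down learning in games [10] and to prevent convergence of follow-the-regularized-leader dynamics [11]. We determine their cost for **IDFGM**.

*Contribution.* The method starts at zero. Upper bounds assume exact inner solutions. Lower bounds also use exact inner solutions, so they restrict certificates for every inner accuracy.

$(i)$ If the dual has condition number at most $\kappa$, with $\kappa>1$ fixed, the worst-case error is $N^{-2}2^{(1/4+o(1))(\log_2\log_2N)^2}$. This holds at iteration $N$ and for the best iterate up to $N$ (Theorems 2 and 5).

$(ii)$ If there are in addition at most $p\ge2$ constraints, the worst-case error of the best iterate is $2^{\Theta(p)}N^{-2}$ for $N\ge N_0(p,\kappa)$ (Theorems 3 and 5).

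$(iii)$ Without a bound on $\kappa$, the worst-case error of the best iterate is $\Theta(N^{-3/2})$, and two constraints suffice for the lower bound (Theorems 1 and 4).

The examples depend on $N$. We do not determine the sharp dependence of the constants on $\kappa$.

*Content.* Section 2 states the problem. Section 3 proves the upper bounds, and Section 4 constructs quadratic programs that match them.

*Notation.* Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. We write $[x]_+$ for the positive part and $\ell(N)=\log_2\log_2N$. The letter $C$ denotes constants that depend only on $\kappa$ and may change between occurrences.

## 2 Problem formulation

Consider
$$f^*=\min_{u\in U}f(u)\quad\text{s.t.}\quad g(u)\le0,\qquad g=(g_1,\dots,g_p).$$

**Assumption 1.** The set $U$ is closed and convex, and $f$ is strongly convex with Lipschitz gradient. The $g_i$ are convex and differentiable, $g$ has bounded Jacobian on $U$, and Slater's condition holds.

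Let $u(x)$ minimize $f(u)+\langle x,g(u)\rangle$ over $U$, and let $d(x)$ be the minimal value. By [1, Section 2], $d$ is concave on $\mathbb R^p_+$ and attains its maximum $f^*$. Its gradient $\nabla d(x)=g(u(x))$ is Lipschitz there.

Let $L_d$ be the Lipschitz constant used by the algorithm, and let $\xi$ be the optimal multiplier of least norm. We exclude the trivial case $\xi=0$ and put
$$R=\|\xi\|,\qquad\bar R=\max\{1,R\},\qquad\mathcal B=\{x\ge0:\|x-\xi\|\le R\},\qquad\varphi=\frac{f^*-d}{L_d}.$$
Thus $\varphi$ is convex with $1$-Lipschitz gradient, and its minimum is $\varphi(\xi)=0$. Conditioning is expressed by the following assumption.

**Assumption 2.** The function $\varphi$ is $(1/\kappa)$-strongly convex on $\mathcal B$.

It holds for some $\kappa$ when, for example, $U=\mathbb R^n$ and $g$ is affine with a matrix of full row rank.

**Definition 1.** The error of $u\in U$ is $\operatorname{err}(u)=\max\{|f(u)-f^*|,\ \|[g(u)]_+\|\}$.

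So $u$ is $\epsilon$-optimal in the sense of [1] exactly when $\operatorname{err}(u)\le\epsilon$. The next estimates are standard; see [3, 4] for the second.

**Lemma 1.** *Let Assumption 1 hold and $x\in\mathcal B$. Then $\operatorname{err}(u(x))\le2L_d\bar R\|x-\xi\|$. If $x=[y-\frac12\nabla\varphi(y)]_+$ with $y\ge0$, then also $\operatorname{err}(u(x))\le6L_d\bar R\|x-y\|$.*

*Proof.* We have $\|x\|\le2R$ and
$$-R\|[\nabla d(x)]_+\|\le f(u(x))-f^*=d(x)-f^*-\langle x,\nabla d(x)\rangle .$$
Suppose $\nabla d(x)=r-\nu$, where $\nu\ge0$ and $d(x)-f^*+\langle x,\nu\rangle\le0$. Then $\operatorname{err}(u(x))\le2\bar R\|r\|$.

For the first claim take $\nu=-\nabla d(\xi)$, and use concavity and $\langle\nu,\xi\rangle=0$. For the second take $\nu=2L_d(x-y)-\nabla d(y)$. This vector is nonnegative and orthogonal to $x$, and $\|r\|\le3L_d\|x-y\|$. ∎

## 3 The dual fast gradient method

Put $a_k=\frac{k+1}2$, $A_k=\frac{(k+1)(k+2)}4$ and $\theta_k=\frac2{k+3}$. With exact inner solutions, the method of [1] reads as follows.

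> **Algorithm IDFGM.** Given $y^0=s^{-1}=0$, for $k\ge0$ compute:
> 1. $e^k=\frac1{2L_d}g(u(y^k))=-\frac12\nabla\varphi(y^k)$,
> 2. $x^k=[y^k+e^k]_+$,
> 3. $s^k=s^{k-1}+a_ke^k$, $\quad z^k=[s^k]_+$, $\quad y^{k+1}=(1-\theta_k)x^k+\theta_kz^k$.

The primal last iterate is $v^k=u(x^k)$. We call $w^k=[-s^k]_+$ the *windup*. With $x^{-1}=z^{-1}=w^{-1}=0$, we have $A_ky^k=A_{k-1}x^{k-1}+a_kz^{k-1}$ for all $k\ge0$.

Let $\mu=1/\kappa$ under Assumption 2, and $\mu=0$ otherwise. Define
$$V_k=A_k\varphi(x^k)+\|z^k-\xi\|^2,\qquad E_k=V_k+2\langle w^k,\xi\rangle,$$
$$D_k=\tfrac12A_k\|x^k-y^k\|^2+\tfrac\mu2A_{k-1}\|x^{k-1}-y^k\|^2 .$$
The next lemma is the argument of [2] with its slack terms retained.

**Lemma 2.** *Under Assumption 1, the points $x^k,y^k,z^k$ lie in $\mathcal B$, and*
$$E_k\le E_{k-1}-D_k,\qquad E_{-1}=R^2, \tag{1}$$
$$\varphi(x^k)+\tfrac\mu2\|y^k-\xi\|^2+\tfrac32\|x^k-y^k\|^2\le2\langle x^k-y^k,\xi-y^k\rangle . \tag{2}$$

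*Proof.* We run the argument first with $\mu=0$. This gives membership in $\mathcal B$, after which it applies with $\mu=1/\kappa$.

Let $\hat\varphi$ be the linearization of $\varphi$ at $y^k$. The point $x^k$ minimizes $\hat\varphi(x)+\|x-y^k\|^2$ over $x\ge0$, so
$$\hat\varphi(x^k)\le\hat\varphi(\xi)+2\langle x^k-y^k,\xi-x^k\rangle .$$
Together with $\varphi(x^k)\le\hat\varphi(x^k)+\frac12\|x^k-y^k\|^2$ and $\hat\varphi(\xi)\le-\frac\mu2\|y^k-\xi\|^2$, this gives (2).

Next compare the minimizer $x^k$ with the point $(A_{k-1}x^{k-1}+a_kz^k)/A_k$. Since $a_k^2\le A_k$,
$$A_k\varphi(x^k)+\tfrac12A_k\|x^k-y^k\|^2\le A_{k-1}\hat\varphi(x^{k-1})+a_k\hat\varphi(z^k)+\|z^k-z^{k-1}\|^2 .$$
Here $\hat\varphi(x^{k-1})\le\varphi(x^{k-1})-\frac\mu2\|x^{k-1}-y^k\|^2$ and $\hat\varphi(z^k)\le-2\langle e^k,z^k-\xi\rangle$.

The remaining part of $E_k$ is
$$Z_k=\|z^k-\xi\|^2+2\langle w^k,\xi\rangle=\|z^k\|^2-2\langle s^k,\xi\rangle+R^2.$$
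From $\|z^k\|^2=2\langle s^k,z^k\rangle-\|z^k\|^2$ and $s^{k-1}\le z^{k-1}$ we get
$$Z_k-Z_{k-1}\le2a_k\langle e^k,z^k-\xi\rangle-\|z^k-z^{k-1}\|^2 . \tag{3}$$
Adding these inequalities proves (1).

Finally, (1) gives $z^k\in\mathcal B$ and (2) gives $\|x^k-\xi\|\le\|y^k-\xi\|$. Hence $x^k,y^k\in\mathcal B$ by induction. ∎

As in [3], this bounds the error of the best iterate.

**Theorem 1.** *Under Assumption 1, $\min_{k\le N}\operatorname{err}(v^k)\le30L_dR\bar R\,N^{-3/2}$ for all $N\ge1$.*

*Proof.* We have $\sum_kD_k\le R^2$ and $\sum_{k\le N}A_k\ge N^3/12$. So $\|x^k-y^k\|^2\le24R^2/N^3$ for some $k\le N$. Apply Lemma 1. ∎

### 3.1 Complexity in the primal last iterate for a well-conditioned dual

Assumptions 1 and 2 hold for the rest of Section 3. For coordinates with $\xi_i>0$ define
$$F_i^k=a_k\big(|e_i^k|+|x_i^k-\xi_i|\big),\qquad c_i^k=a_k(x_i^k-y_i^k-e_i^k).$$
Set $F_i^k=c_i^k=0$ if $\xi_i=0$. The vector $c^k$ measures the clipping in step 2. It satisfies $0\le c^k\le F^k$, and $c_i^k>0$ implies $x_i^k=0$.

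**Lemma 3.** *For all $k\ge0$,*
$$(k+1)^2\|x^k-\xi\|^2+V_k+\|F^k\|^2+(k+1)\langle c^k,\xi\rangle\le CD_k . \tag{4}$$
*Moreover, for any index set $I$, the quantity $E_k^I=V_k+2\sum_{i\notin I}w_i^k\xi_i$ satisfies*
$$E_k^I\le E_{k-1}^I-\tfrac12D_k+C\textstyle\sum_{i\in I}\xi_i^2 . \tag{5}$$

*Proof.* By (2),
$$\|x^k-\xi\|\le\|y^k-\xi\|\le4\kappa\|x^k-y^k\|\le\frac{C\sqrt{D_k}}{k+1},\qquad A_k\varphi(x^k)\le CD_k.$$
The vector $e^*=-\frac12\nabla\varphi(\xi)$ is nonpositive and vanishes on the support of $\xi$. Also $\|e^k-e^*\|\le\frac12\|y^k-\xi\|$. This bounds $F^k$, and then $\langle c^k,\xi\rangle=\langle c^k,\xi-x^k\rangle$.

The identity $z^{k-1}-y^k=\frac k2(y^k-x^{k-1})$ gives $\|z^{k-1}-\xi\|^2\le CD_k$. In every coordinate,
$$|z_i^k-\xi_i|\le|z_i^{k-1}-\xi_i|+a_k|e_i^k-e_i^*| .$$
Hence $V_k\le CD_k$, which completes (4).

Inequality (5) follows from (1), (4), Young's inequality and $\xi_i|w_i^k-w_i^{k-1}|\le\xi_iF_i^k$. ∎

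**Remark 1.** Windup is the only obstacle to a uniform linear rate. Replace the update of $z^k$ by $z^k=[z^{k-1}+a_ke^k]_+$, as in [12]. Then (3) holds with $Z_k=\|z^k-\xi\|^2$. The proofs above give $V_k\le V_{k-1}-D_k$ and $V_k\le CD_k$, so $V_k\le(1+1/C)^{-k-1}R^2$. The plain dual gradient method is also linearly convergent, by (2).

For $\xi_i>0$, a *run* of coordinate $i$ is a maximal interval of indices $k$ with $w_i^k>0$. During a run, the windup behaves like a queue that is fed by clipping and served at rate at least $\xi_i/2$.

**Lemma 4.** *Let $\mathcal R$ be a run of coordinate $i$ starting at $j$. For $k\in\mathcal R$,*
$$w_i^k\le F_i^j+F_i^k+\sum_{l=j+1}^kc_i^l-\tfrac12(k-j)\xi_i . \tag{6}$$
*Consequently, for all $K\ge1$ and $1\le m\le\infty$,*
$$\sum_{k\in\mathcal R,\,k<K}\xi_iw_i^k\le4\sum_{l\in\mathcal R}\big((F_i^l)^2+(z_i^l-\xi_i)^2\big)+3\Big(\sum_{l\in\mathcal R,\,l<m}c_i^l\Big)^2+K\xi_i\sum_{l\in\mathcal R,\,l\ge m}c_i^l . \tag{7}$$

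*Proof.* Since $s_i^{j-1}\ge0$, we have $w_i^j\le a_j|e_i^j|$. For $j<l\le k$ we have $z_i^{l-1}=0$, so $a_ly_i^l\le a_{l-1}x_i^{l-1}$. Therefore
$$a_le_i^l\ge a_lx_i^l-a_{l-1}x_i^{l-1}-c_i^l .$$
Summing over $l$ and using $a_k-a_j=(k-j)/2$ gives (6).

Put $b=F_i^j+\sum_{l\in\mathcal R,\,l<m}c_i^l$. By (6),
$$w_i^k\le F_i^k+\sum_{l\in\mathcal R,\,l\ge m}c_i^l+\big[b-\tfrac12(k-j)\xi_i\big]_+ .$$
Multiply by $\xi_i$ and sum over $k$. The last term contributes at most $\xi_ib+b^2$. Now (7) follows from Young's inequality, because $\xi_i^2=(z_i^l-\xi_i)^2$ on the run. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for all $k\ge4$ and with $\ell=\ell(k)$,*
$$\|z^k-\xi\|\le2^{\ell^2/4+C\ell}\,\frac Rk,\qquad\operatorname{err}(v^k)\le2^{\ell^2/4+C\ell}\,\frac{L_dR\bar R}{k^2}.$$

*Proof.* *Step 1: a recursion for the summed energy.* Let $\Gamma(K)=\sum_{k=0}^{K-1}E_{k-1}\ge R^2$. By (1),
$$\sum_{l<m}(l+1)D_l\le\Gamma(m),\qquad mE_{m-1}\le\Gamma(m). \tag{8}$$
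Summing (7) over all runs of all coordinates and using (4), we obtain
$$\Gamma(K)\le CR^2+C\Big\|\sum_{l<m}c^l\Big\|^2+2K\sum_{l\ge m}\langle c^l,\xi\rangle . \tag{9}$$
By (4), (8) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{l<m}c^l\Big\|^2\le C(1+\ln m)\Gamma(m),\qquad\sum_{l\ge m}\langle c^l,\xi\rangle\le\frac{CE_{m-1}}m\le\frac{C\,\Gamma(m)}{m^2}.$$
Hence $\Gamma(m^2)\le C(\log_2m)\,\Gamma(m)$ for $m\ge2$. Starting from $\Gamma(2)\le2R^2$, this gives $\Gamma(2^{2^J})\le2C^J2^{J(J-1)/2}R^2$. Therefore
$$\Gamma(k+1)\le2^{\ell^2/2+C\ell}R^2 . \tag{10}$$

*Step 2: from sums to a single iterate.* By (8) and (4), some $k_0\in[k/2,k]$ has $V_{k_0}\le C\Gamma(k+1)/k^2$. Let $I$ consist of the indices $i$ with $w_i^{k_0}>0$, together with those for which $x_i^l=0$ at some $l\in[k_0,k]$. Then $E_{k_0}^I=V_{k_0}$ and
$$\sum_{i\in I}\xi_i^2\le V_{k_0}+\sum_{l\ge k_0}\|x^l-\xi\|^2\le\Omega:=\frac{C\,\Gamma(k+1)}{k^2}.$$

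Let $k_0<l\le k$, and let $i\notin I$ satisfy $\xi_iw_i^l>0$. Its run starts at some $j>k_0$ and has no clipping up to time $l$. So (6) gives
$$\xi_iw_i^l\le\xi_iF_i^l+\frac{\xi_i^2}2+\frac{(F_i^j)^2}{2(l-j+1)} .$$
Summing over these $i$ and using (4),
$$E_l^I\le C\sum_{j=k_0+1}^l\frac{D_j}{l-j+1}. \tag{11}$$

Let $\bar E=\max_{k_0\le l\le k}E_l^I$ be attained at $l_*$, and let $T\ge1$ be an integer. If $l_*-k_0\le T$, then (5) gives $\bar E\le CT\Omega$.

Otherwise, (5) gives $E_l^I\ge\bar E-CT\Omega$ for $l_*-T<l\le l_*$. It also bounds any sum of at most $T$ consecutive $D_j$, with indices in $(k_0,k]$, by $2\bar E+CT\Omega$. Summing (11) over $l_*-T<l\le l_*$ therefore yields
$$T(\bar E-CT\Omega)\le C'(1+\ln k)(\bar E+T\Omega),$$
where $C'$ depends only on $\kappa$. With $T=\lceil2C'(1+\ln k)\rceil$, we again get $\bar E\le CT\Omega$.

Thus $V_k\le C(\log_2k)\,\Gamma(k+1)/k^2$. The theorem follows from (10), the bound $\|x^k-\xi\|^2\le2\kappa V_k/A_k$, and Lemma 1. ∎

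### 3.2 Complexity for a fixed number of constraints

For fixed $p$, the slowly growing factor can be replaced by a constant if we use the best iterate.

**Theorem 3.** *Under Assumptions 1 and 2, $\min_{k\le N}\operatorname{err}(v^k)\le C^pL_dR\bar R\,N^{-2}$ for all $N\ge1$.*

*Proof.* Consider only the positive coordinates of $\xi$, ordered so that $\xi_1\ge\xi_2\ge\cdots$. By (4), there is $C_0=C_0(\kappa)$ such that $2F_i^l\le C_0R$, and $c_i^l=0$ for $l\ge C_0R/\xi_i$. Put
$$B_i=C_0R+\sum_lc_i^l<\infty.$$
By (6), $w_i^k\le B_i$, and every run of $i$ ends at most $2B_i/\xi_i$ steps after it starts. We bound the $B_i$ by induction on $i$.

For a power of two $K\ge4$, let
$$\rho(K)=\sqrt{KE_{K-1}},\qquad W_j(K)=\sum_{K/2\le k<K}\xi_jw_j^k.$$
If $K\xi_j\ge8B_j$, every run of $j$ that meets $[K/2,K)$ starts at or after $K/4$ and has no clipping. By (7) and (4), the corresponding $W_j(K)$ sum to at most $CE_{K/4-1}$. Since $E_k$ is nonincreasing,
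$$\rho(K)^2\le2\sum_{K/2\le k<K}E_k\le CE_{K/4-1}+4\sum_{j:\,K\xi_j<8B_j}W_j(K). \tag{12}$$

Fix $i$ and let $\tau$ be the last index with $c_i^\tau>0$. If there is none, then $B_i=C_0R$. For $K\le\tau$ and $j\ge i$, inequality (4) gives
$$\xi_j\le\xi_i\le\|x^\tau-\xi\|\le C\sqrt{E_{K-1}}/\tau.$$
Also $w_j^k\le\sum_{l<K}\|F^l\|\le CR\sqrt K$ for $k<K$. So $W_j(K)\le CR(K/\tau)\rho(K)$ for $j\ge i$. For $j<i$ we use $W_j(K)\le K\xi_jB_j$. Then (12) implies
$$\rho(K)\le C\sqrt{E_{K/4-1}}+CpR\,\frac K\tau+2\sum_{j<i:\,K\xi_j<8B_j}\sqrt{K\xi_jB_j}.$$

Sum this over the powers of two in $[4,\tau]$. The first terms sum to at most $CR$ by (8) and (10), and the others form geometric series. Since $\sum_{K\le l<2K}c_i^l\le C\rho(K)$ by (4), we get
$$B_i\le C\Big(pR+\sum_{j<i}B_j\Big).$$
Hence $B_i\le C^pR$.

Now (9) with $m=\infty$ gives $\Gamma(N+1)\le C^pR^2$. By (8), some $k\in[N/2,N]$ has $D_k\le C^pR^2/N^2$. Apply (4) and Lemma 1. ∎

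## 4 Lower bounds on quadratic programs

A *normalized QP* is a problem
$$\min_{u\in U}\ \tfrac12\|u\|^2-\langle q,u\rangle\quad\text{s.t.}\quad Gu\le0,$$
where $U$ is a compact box, $\|G\|=1$, Slater's condition holds and $R\le1$. We run **IDFGM** with $L_d=1$, the value that [1, Section 4] prescribes for such data. On these problems the primal average has error at most $16/(N+1)^2$ at iteration $N$ [1, proof of Theorem 4].

The next lemma lets us specify examples through their duals.

**Lemma 5.** *Let $G\in\mathbb R^{p\times n}$ have columns $G_m$ and $\|G\|\le1$. Suppose that its first $p$ columns form a diagonal matrix with diagonal entries at least $\kappa^{-1/2}$. Suppose also that*
$$\varphi(x)=\tfrac12\sum_{m\le p}\big(q_m-\langle G_m,x\rangle\big)^2+\tfrac12\sum_{m>p}\big[q_m-\langle G_m,x\rangle\big]_+^2$$
*vanishes at some $\xi\ge0$ with $0<\|\xi\|\le1$. Then some normalized QP with $p$ constraints satisfies Assumption 2, has optimal multiplier $\xi$, and has $d=-\varphi$ near $\mathcal B$.*

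*Proof.* Append a multiple of the first unit vector as a new column, with $q_m=-4$, so that $\|G\|=1$. This does not change $\varphi$ on $\{\|x\|\le3\}$.

Let $u_m\in[-\beta,\beta]$ for $m\le p$, and $u_m\in[0,\beta]$ otherwise. Then $u_m(x)$ is the projection of $q_m-\langle G_m,x\rangle$ on its interval. For large $\beta$ we get $d=-\varphi$ on $\{\|x\|\le3\}$. A Slater point is obtained by taking $u_m=-1$ for $m\le p$ and the other entries small and positive. ∎

Steps 2 and 3 of the algorithm act on each coordinate separately, and are monotone in the inputs $e^k$. By induction, the constant scalar input $e^k=1$ produces
$$y^k=\pi_k:=\frac{k(3k+13)}{24}\le k^2.$$
Our main constructions rest on the following scalar fact.

**Lemma 6.** *Consider one coordinate, a number $\xi>0$ and integers $0\le k_0\le K$. Suppose that:*

*(a) $e^k\le0$ for $k\le k_0$, and $s^{k_0}\le-K\xi$;*

*(b) $e^k\le\frac12[\xi-y^k]_++\frac14\theta_k\xi$ for $k_0<k\le K$.*

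*Then, for all $k\le K$,*
$$s^k\le0,\qquad x^k\le(1-\theta_k/4)\xi,\qquad y^{k+1}\le(1-\theta_{k+1})\xi.$$
*The conclusion at step $k$ uses the hypotheses only up to step $k$.*

*Proof.* For $k\le k_0$ we have $x^k=y^{k+1}=0$. For $k>k_0$ we use induction. From $y^k\le(1-\theta_k)\xi$ we get
$$x^k\le\tfrac12(\xi+y^k)+\tfrac14\theta_k\xi\le(1-\theta_k/4)\xi.$$
For $k_0<j\le k$ we have $y^j=\frac j{j+2}x^{j-1}$, so
$$2a_je^j\le(j+1)(x^j-y^j)\le jx^j-(j-1)x^{j-1}+x^j .$$
Summing gives $s^k\le s^{k_0}+k\xi\le0$. Hence $y^{k+1}=(1-\theta_k)x^k\le(1-\theta_{k+1})\xi$. ∎

### 4.1 Two constraints

**Theorem 4.** *For every integer $N$ and every $1<\kappa\le N$, there is a normalized QP with two constraints that satisfies Assumption 2 and*
$$\min_{k\le N}\|[Gv^k]_+\|\ge2^{-15}\,\frac{\sqrt\kappa-1/\sqrt\kappa}{N^2}.$$
*For $\kappa=N\ge2$, the right-hand side is at least $2^{-16}N^{-3/2}$.*

*Proof.* Let $\mu=1/\kappa$, $\alpha=\max\{\mu,\frac12\}$ and $\gamma=\frac{1-\alpha}2$. Then $\frac{1-\mu}4\le\gamma\le\frac14$. Put
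$$\xi_1=\tfrac12,\qquad\xi_2=\frac\gamma{512\sqrt\mu\,N}\le\frac{\gamma\sqrt\mu}{512},\qquad P(x)=\big[\sqrt\mu(\tfrac14-x_1)+x_2\big]_+,$$
$$\varphi(x)=\tfrac\mu2(x_1-\xi_1)^2+\tfrac\alpha2(x_2-\xi_2)^2+\tfrac\gamma2P(x)^2 .$$
Lemma 5 applies, because $P(\xi)=0$ and $\|G\|^2\le\alpha+\gamma(1+\mu)\le1$.

Let $k_0=\lfloor1/(2\sqrt\mu)\rfloor$. We show by induction that $y_2^k=0$ and $e_2^k\le-\gamma\sqrt\mu/32$ for $k\le k_0$. As long as $y_2^j=0$, we have $e_1^j\le9\mu/32$. So $y_1^k\le9\mu k^2/32\le\frac18$, and $P(y^k)\ge\sqrt\mu/8$. Hence
$$e_2^k=\tfrac12\big(\alpha\xi_2-\gamma P(y^k)\big)\le-\frac{\gamma\sqrt\mu}{32},$$
and $y_2^{k+1}=0$.

Since $A_{k_0}\ge1/(16\mu)$, we get $s_2^{k_0}\le-N\xi_2$. Moreover, $e_2^k\le\frac12[\xi_2-y_2^k]_+$ for every $k$. Lemma 6 gives $x_2^k\le(1-\theta_k/4)\xi_2$ for $k\le N$.

Recall that $Gv^k=-\nabla\varphi(x^k)$. There are two cases.

- If $P(x^k)=0$, the second constraint is violated by at least $\theta_k\xi_2/8\ge\xi_2/(16N)$.
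- If $P(x^k)>0$, then $x_1^k<0.3$. The first constraint is then violated by at least $\mu/5\ge\xi_2/(16N)$.

Substituting the value of $\xi_2$ finishes the proof. ∎

Thus, on normalized QPs, the first $\epsilon$-optimal last iterate appears after $\Theta(\epsilon^{-2/3})$ iterations in the worst case. The average needs only $\mathcal O(\epsilon^{-1/2})$.

**Remark 2.** At a prescribed iteration $N\ge7$, the order $N^{-1}$ of [1, Theorem 2] is attained by a one-dimensional Huber-type example, in the spirit of [7]. Take $G=q=1$ and $U=[-2,2t]$ with $t=1/(\pi_{N-1}+2)$. Then $e^k=t$ for $k<N$, so $y^N=t\pi_N$ and
$$f(v^N)-f^*\ge-v^N=\frac{y^N-1}2=\frac{3N-19}{3N^2+7N+38}.$$

### 4.2 Cascades of constraints

We now amplify the windup while keeping $\kappa$ close to one. The coordinates are arranged in groups. Each group winds up the next, and its members do so on different dyadic time scales. Their contributions add up, whereas spreading a force over a group costs only the square root of its size.

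Fix $0<\gamma\le\frac14$, an integer $J\ge1$, and group sizes $p_0,\dots,p_J$ with $p_0=p_J=1$. Starting from $M_0=\frac12$ and $K_0=0$, define for $1\le j\le J$
$$M_j=\frac{\gamma\,p_{j-1}M_{j-1}}{48\sqrt{p_j}},\qquad H_j=p_{j-1}(K_{j-1}+1)^2,\qquad K_j=2^{p_j}H_j .$$
Then
$$M_j=\tfrac12\Big(\frac\gamma{48}\Big)^j\sqrt{\frac{p_1\cdots p_{j-1}}{p_j}} . \tag{13}$$

Let $N\ge2H_J$. Each coordinate outside group $0$ receives a *deadline*. In group $j$ with $1\le j<J$, the deadlines are $2H_j,4H_j,\dots,K_j$. The single coordinate of group $J$, denoted by $\star$, has deadline $N$.

A coordinate $i$ of group $j\ge1$ with deadline $k_i$ has $\xi_i=M_j/k_i$. The coordinate of group $0$ has $\xi_i=\frac12$. The part of $\xi$ in group $j\ge1$ has norm at most
$$\eta_j:=\frac{M_j}{H_j}=\frac{\gamma M_{j-1}}{48\sqrt{p_j}\,(K_{j-1}+1)^2}. \tag{14}$$
Since $\eta_1\le\frac1{96}$ and $\eta_{j+1}\le\eta_j/48$, we have $\|\xi\|\le0.6$.

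Let $h_{(j)}$ be the part of $h=x-\xi$ in group $j$. Let $t_j$ be the sum of its entries divided by $\sqrt{p_j}$, so that $|t_j|\le\|h_{(j)}\|$. With $\alpha=1-2\gamma$, define
$$\varphi(x)=\frac\alpha2\|h\|^2+\frac\gamma2\sum_{j=1}^J\mathbb E\big[t_j+\langle\sigma,h_{(j-1)}\rangle\big]_+^2, \tag{15}$$
where $\mathbb E$ is the average over $\sigma\in\{-1,1\}^{p_{j-1}}$.

This function has the form required in Lemma 5. The cross terms average out, so $GG^T\preceq(\alpha+2\gamma)I=I$. We obtain a normalized QP that satisfies Assumption 2 with $\kappa=1/\alpha\le2$.

**Lemma 7.** *There are absolute constants $\gamma_0\in(0,\frac14]$ and $N_0$ with the following property. Suppose $\gamma\le\gamma_0$, $N\ge\max\{N_0,2H_J\}$, and $M_j\ge N^{-1/12}$ for all $j$. Then, on the QP defined by (15),*
$$(Gv^k)_\star\ge\frac{M_J}{16N^2}\qquad\text{for }N^{3/4}\le k\le N .$$

*Proof.* *Step 1: the inputs.* Put $P_j=\mathbb E[t_j+\langle\sigma,h_{(j-1)}\rangle]_+\ge0$, and set $t_{J+1}=\eta_{J+1}=0$. By symmetry, every vector $b$ satisfies $\mathbb E\,\sigma_i[\langle\sigma,b\rangle]_+=b_i/2$. In particular, $\mathbb E[\langle\sigma,b\rangle]_+\ge\frac12\|b\|_\infty$.

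Differentiating (15) in a coordinate $i$ of group $j\ge1$ therefore gives
$$-\tfrac12\partial_i\varphi\le\tfrac12[-h_i]_+-\frac{\gamma P_j}{2\sqrt{p_j}}+\frac\gamma2|t_{j+1}|,\qquad P_j\ge\tfrac12\|h_{(j-1)}\|_\infty-|t_j| . \tag{16}$$

For $1\le j<J$ and $k\le K_j$, let $\Delta_j(k)=\theta_k\xi_i$, where $i$ is the member of group $j$ with the earliest deadline $k_i\ge k$. Let $\Delta_0(0)=\frac12$. Each member $i$ is selected for at least $k_i/2$ values of $k$, and $a_k\theta_k\ge\frac13$. Hence, for $0\le j<J$,
$$\Delta_j(k)\ge\frac{M_j}{(K_j+1)^2},\qquad\sum_{k\le K_j}a_k\Delta_j(k)\ge\frac{p_jM_j}6 . \tag{17}$$

*Step 2: every coordinate stays wound up until its deadline.* We claim that each coordinate $i$ of each group $j\ge1$ satisfies the hypotheses of Lemma 6, with $k_0=K_{j-1}$ and $K=k_i$. We prove this by induction on the step $k$, for all coordinates at once.

By the induction hypothesis and Lemma 6, every coordinate whose deadline is at least $k$ satisfies $0\le y_i^k\le(1-\theta_k)\xi_i$. This also holds at $k=0$. Fix such a coordinate $i$, in group $j$, and evaluate (16) at $y^k$. All deadlines in group $j+1$ exceed $k$, so $|t_{j+1}|\le\eta_{j+1}$.

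Suppose first that $k\le K_{j-1}$. Then $\|h_{(j)}\|\le\eta_j$ and $\|h_{(j-1)}\|_\infty\ge\Delta_{j-1}(k)$. By (14), (16) and (17),
$$e_i^k\le\eta_j-\frac{\gamma\Delta_{j-1}(k)}{4\sqrt{p_j}}\le-\frac{\gamma\Delta_{j-1}(k)}{8\sqrt{p_j}} .$$
At $k=K_{j-1}$, the second part of (17) gives $s_i^k\le-M_j=-k_i\xi_i$. This is hypothesis (a).

Suppose next that $K_{j-1}<k\le k_i$. Then (16) gives $e_i^k\le\frac12[\xi_i-y_i^k]_++\eta_{j+1}$. For $j=J$ the last term is zero. For $j<J$,
$$\theta_k\xi_i\ge\frac{M_j}{(K_j+1)^2}\ge48\,\eta_{j+1}.$$
This is hypothesis (b), and the claim is proved. In particular,
$$x_\star^k\le(1-\theta_k/4)\xi_\star\qquad\text{for }k\le N. \tag{18}$$

*Step 3: the other coordinates settle.* Every $i\ne\star$ has $\xi_i\ge N^{-7/12}$, because $K_{J-1}\le\sqrt N$. For large $N_0$, Theorem 2 with $\kappa=2$ gives
$$\|z^k-\xi\|\le k^{-0.9}<N^{-7/12}\qquad\text{for }k\ge N^{2/3}.$$
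For these $k$, only coordinate $\star$ can have positive windup, so $E_k^{\{\star\}}=V_k$.

By (4) and (5), for $k\ge N^{2/3}+1$,
$$(1+1/C)V_k\le V_{k-1}+C\xi_\star^2,$$
with absolute constants. Since $V_k\le1$ and $\xi_\star\ge N^{-2}$, we get $V_k\le C\xi_\star^2$ for $k\ge N^{3/4}$, if $N_0$ is large. Hence $\|x^k-\xi\|\le C_1\theta_k\xi_\star$ with an absolute constant $C_1$.

Finally, $P_J\le2\|h\|$. Together with (18), this gives for $N^{3/4}\le k\le N$
$$(Gv^k)_\star=\alpha(\xi_\star-x_\star^k)-\gamma P_J(x^k)\ge\big(\tfrac18-2\gamma C_1\big)\theta_k\xi_\star .$$
Take $\gamma_0=\min\{\frac14,\frac1{32C_1}\}$, and use $\theta_k\ge1/N$ and $\xi_\star=M_J/N$. ∎

**Theorem 5.** *Fix $\kappa>1$. The following assertions hold, each for a normalized QP satisfying Assumption 2.*

*$(i)$ For every $N\ge N_0(\kappa)$ there is such a QP, with at most $\log_2N$ constraints, on which*
$$\min_{k\le N}\operatorname{err}(v^k)\ge2^{\ell^2/4-C\ell\log\ell}\,N^{-2},\qquad\ell=\ell(N).$$

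*$(ii)$ There is $c=c(\kappa)>0$ such that, for all $p\ge2$ and $N\ge N_0(p,\kappa)$, there is such a QP, with at most $p$ constraints, on which*
$$\min_{k\le N}\operatorname{err}(v^k)\ge c\,2^{cp}N^{-2}.$$

*Proof.* Take $\gamma=\min\{\gamma_0,\frac12(1-1/\kappa)\}$. Form the direct sum of the cascade (15) and the QP of Theorem 4 with horizon $\lceil N^{3/4}\rceil$. Both optimal multipliers have norm at most $0.6$, so the sum is a normalized QP. It satisfies Assumption 2, and the algorithm acts on the two blocks independently.

The second block covers the iterations $k\le N^{3/4}$. Whenever Lemma 7 applies, we therefore have
$$\min_{k\le N}\operatorname{err}(v^k)\ge\min\Big\{\frac1{CN^{3/2}},\ \frac{M_J}{16N^2}\Big\}. \tag{19}$$
It remains to choose the group sizes.

$(i)$ Let $J$ be the largest integer with $J2^{J+1}\le\log_2N$. Then $J=\ell-\mathcal O(\log\ell)$. Take $p_j=2^j$ for $j<J$. The total number of constraints is $2^J+2\le\log_2N$.

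For $1\le j<J$,
$$\log_2(K_j+1)\le2\log_2(K_{j-1}+1)+2^{j+1}.$$
Hence $\log_2(K_j+1)\le j2^{j+1}$, and $2H_J\le N$.

By (13), all $M_j$ exceed a positive constant that depends only on $\gamma$. So Lemma 7 applies for large $N$. Also by (13),
$$\log_2M_J=\frac{J(J-1)}4-J\log_2\frac{48}\gamma-1 .$$
In particular $M_J=N^{o(1)}$, and (19) gives the claim.

$(ii)$ For $p\le3$ use Theorem 4. For $p\ge4$, let
$$m=\lceil(96/\gamma)^2\rceil,\qquad J=1+\lfloor(p-4)/m\rfloor,\qquad p_1=\dots=p_{J-1}=m.$$
There are at most $p$ constraints in total, and (13) gives $M_J\ge\frac\gamma{96}2^{J-1}$. The numbers $M_j$ and $H_J$ do not depend on $N$. So Lemma 7 applies for all large $N$, and (19) gives the claim. ∎

Thus, on normalized QPs with dual condition number at most a fixed $\kappa>1$, the last iterate of **IDFGM** with exact inner solutions needs
$$\epsilon^{-1/2}\,2^{(1/8+o(1))(\log_2\log_2(1/\epsilon))^2}$$
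iterations in the worst case, even with an ideal stopping test. On the same problems, the primal average needs $\mathcal O(\epsilon^{-1/2})$ iterations. The plain dual gradient method and the variant of Remark 1 need $\mathcal O(\log(1/\epsilon))$.
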